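\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Metastable Clustering along Chaotic Saddles\\ in Self-Attention Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient models of self-attention, tokens form clusters which stay nearly at rest for an exponentially long time before collapsing to a point. Mireles James conjectured that, without gradient structure, metastable clustering may be organized by saddle periodic orbits, invariant tori, and possibly chaotic sets. We prove that all three occur for one unmasked softmax head with constant, suitably constructed weights. Given any hyperbolic attractor and any large inverse temperature $\beta$, we construct a system with $O(\beta^2)$ tokens, embedding dimension $O(\beta^2)$, and weights of norm at most one, in which almost every prompt converges to a consensus equilibrium. The same system has a hyperbolic saddle which is orbit equivalent to the attractor and whose additional positive Lyapunov exponents are at most $e^{-c\beta}$. Prompts in an open set form moving clusters and stay near this saddle until time $e^{c\beta}$. The value matrix is a permutation, and the query--key matrix need only be specified to polynomial precision. With sufficiently many tokens and dimensions, a variant of the construction gives weakly unstable invariant tori of any dimension.
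\end{abstract}

\section{Introduction}\label{sec:intro}

The transformer of Vaswani et al.~\cite{Vaswani} is the network architecture behind current large language models. Its characteristic operation, self-attention, updates each token of a prompt using a weighted average of information supplied by all the tokens. When depth is treated as continuous time, the tokens become interacting particles, and questions about deep networks become questions about the flow of a vector field \cite{Lu,Sander,GLPR}.

To fix notation, a \emph{prompt} is a point $X=(x_1,\ldots,x_N)$ of $(\mathbb S^{d-1})^N$. Let $Q,K,V$ be constant query, key, and value matrices, put $B=Q^\top K$, and let $\Pi_xv=v-\ip{x}{v}x$. At inverse temperature $\beta$ the particles move according to
\begin{equation}\label{eq:SA}
\dot x_i=\Pi_{x_i}\sum_{j=1}^N\alpha_{ij}Vx_j,
\qquad
\alpha_{ij}=\frac{e^{\beta\ip{x_i}{Bx_j}}}{\sum_{l=1}^Ne^{\beta\ip{x_i}{Bx_l}}}.
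\end{equation}
We call $\beta\ip{x_i}{Bx_j}$ the \emph{score} that particle $i$ gives to particle $j$. A \emph{consensus} is a prompt whose particles all coincide. The distance between two prompts is the largest distance between corresponding particles, and matrix norms are operator norms.

For $B=V=I$ the system is a gradient flow, and its transients are well understood. Almost every prompt converges to consensus when $d\ge N$ \cite{GLPR}. Geshkovski, Koubbi, Polyanskiy, and Rigollet \cite{GKPR} proved that this collapse can be delayed for a time exponential in $\beta$, during which the particles form clusters confined to small, fixed caps. This is \emph{metastable clustering}. It matters because a network has finite depth, so it may display the transient and never reach the limit.

General weights have no gradient structure. Mireles James \cite{MJ} exhibited periodic orbits for three particles and gave numerical evidence of tori and chaotic attractors. He conjectured \cite[Section~6]{MJ} that metastable clustering in non-gradient systems may be organized by saddle periodic orbits, invariant tori, and possibly chaotic invariant sets. In this scenario a trajectory approaches a saddle along its stable manifold, lingers there, and leaves along a weakly unstable direction.

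The purpose of this paper is to prove that the scenario occurs for each of these kinds of saddle. It does so even in systems where almost every trajectory ends at a consensus equilibrium, as in the gradient case.

By a \emph{hyperbolic attractor} we mean a compact, attracting, uniformly hyperbolic invariant set of a smooth vector field, containing no equilibria. We assume that its unstable bundle has constant dimension, called the \emph{index}. Attracting hyperbolic periodic orbits have index zero. The suspended Smale--Williams solenoid and the Anosov flows are chaotic examples. An \emph{orbit equivalence} is a homeomorphism carrying oriented orbits to oriented orbits.

\begin{theorem}[Hyperbolic attractors as metastable states]\label{thm:main}
Let $\cA$ be a hyperbolic attractor of index $\iota$, and let $p\ge1$. There are constants $c,C,\delta,\beta_0>0$ with the following property. For each $\beta\ge\beta_0$ there is an integer $n\le C\beta^2$, and for each $d\ge n$ there are a $d\times d$ permutation matrix $V$ and an open ball $\mathcal B\subset\{B:\|B\|\le1\}$ of radius $\beta^{-C}$, as follows.

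Let $B\in\mathcal B$ and $N\le e^{c\beta}$. Suppose that the $N$ particles are divided into $n$ \emph{frame} particles, one \emph{leader}, and $p$ nonempty \emph{groups} $G_1,\ldots,G_p$ of arbitrary sizes.
\begin{enumerate}
\item[(a)] \emph{Saddle.} System \eqref{eq:SA} has a compact hyperbolic invariant set $\Lambda$, orbit equivalent to $\cA$, whose index exceeds $\iota$. For every ergodic measure on $\Lambda$, exactly $\iota$ Lyapunov exponents are at least $c/\beta$, and all the others are at most $e^{-c\beta}$. On $\Lambda$ the particles of each group coincide, different groups are at distance at least one, and each group traces a set of diameter at least $c$ in every time interval of length $\beta$.

\item[(b)] \emph{Metastable clustering.} Suppose that $X(0)$ is obtained from a point of $\Lambda$ by moving each frame particle and the leader by less than $\beta^{-C}$, and each other particle by less than $\delta$. Then, for $0\le t\le e^{c\beta}$ and $1\le i\le p$,
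\[
\dist(X(t),\Lambda)\le C\bigl(e^{-t/2}+\beta^{-1}\bigr),
\qquad
\diam G_i(t)\le Ce^{-t/2}.
\]

\item[(c)] \emph{Collapse.} If $d\ge N+n$, then almost every prompt in $(\mathbb S^{d-1})^N$ converges to a consensus equilibrium.
\end{enumerate}
\end{theorem}

For example, take $N=100n$ and $d=101n$, and let $\cA$ be the suspended solenoid. Almost every prompt in the open set of part (b) then passes through three stages. About $99\%$ of its particles gather into $p$ clusters within time $O(\log\beta)$. The clusters then move along a chaotic saddle for an exponentially long time. Finally all the particles merge and come to rest. The equations contain no masks or labels, and the role of each particle is determined by its initial position.

An invariant torus with several neutral directions is not a hyperbolic set, so tori require a separate statement.

\begin{theorem}[Invariant tori as metastable states]\label{thm:tori}
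Let $\ell\ge2$. There are $c,C,\beta_0>0$, and for each $\beta\ge\beta_0$ there are integers $n\le C\beta^2$ and $m_0$, with the following property. For each $d\ge n$ there are a permutation matrix $V$ and a matrix $B$ with $\|B\|\le1$ such that, whenever $m\ge m_0$ and $N=nm+\ell$, system \eqref{eq:SA} has a normally hyperbolic invariant $C^1$ torus $\mathcal T$ of dimension $\ell$ containing no equilibria. Its unstable bundle is nonzero and has growth rates at most $e^{-c\beta}$.

On $\mathcal T$, all but $\ell$ of the particles form $n$ clusters of size $m$. A prompt within $\beta^{-C}$ of $\mathcal T$ stays within $C/\beta$ of $\mathcal T$ for $0\le t\le e^{c\beta}$, and during this time these clusters have diameter at most $e^{-t/2}$. If $d\ge N+n$, almost every prompt converges to a consensus equilibrium.
\end{theorem}

\begin{remark}[Scope]
The conjecture in \cite{MJ} is stated informally, and we prove it as an assertion that the mechanism occurs. The weights and the dimension depend on $\beta$, and the open sets of prompts have small measure. We make no claim about trained or generic weights. In Theorem~\ref{thm:tori} we give no bound on $m_0$, and we do not assert that the flow on the torus is quasiperiodic.
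\end{remark}

\begin{remark}[The origin of the long time scale]
Long transients can also be produced by placing a parameter extremely close to a bifurcation. In Theorem~\ref{thm:main}, the matrix $V$ has entries $0$ and $1$, and $B$ ranges over a ball whose radius is only polynomially small. The exponential time scale is generated by the softmax.
\end{remark}

We begin in Section~\ref{sec:collapse} with a collapse estimate for orthogonal value matrices, which gives part (c). In Section~\ref{sec:model} we realize $\cA$ by one particle attending to a fixed simplex. The main difficulty is that a transformer has no fixed particles: the simplex must hold itself in place, although almost every prompt collapses. In Section~\ref{sec:assembly} we achieve this with a frame in which each particle attends to the next one in a cycle. A weak additional interaction between mirror-image vertices makes the frame a hyperbolic equilibrium with exponentially small unstable eigenvalues. The leader attends to the frame and the groups follow the leader. In Section~\ref{sec:persistence} we show that all remaining interactions are small even compared with this very weak hyperbolicity.

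Metastability is also studied in \cite{BPA} for mean-field gradient models, and in \cite{KPR} for causal attention, which is not gradient but whose metastable clusters are again nearly stationary. The closest result with moving states that we know is due to Lin and Chang \cite{LinChang}. For $V=-I$ and an antisymmetric perturbation of size $\epsilon$ in the scores, they construct a rotating ring which persists for times of order $\epsilon^{-2}$. Rotating clusters also occur as limit states of linear attention \cite{Li}. The idea that very long chaotic transients can conceal a simple attractor goes back to \cite{GOY,CK}. Section~\ref{sec:model} uses a known strategy for realizing prescribed dynamics in networks, namely approximation of the vector field followed by structural stability \cite{FN,Vakulenko}.

\section{Collapse for orthogonal value matrices}\label{sec:collapse}

Let $V$ be orthogonal, and let $P_F$ be the orthogonal projection onto $\Fix V=\ker(V-I)$. Choose $g\in(0,1]$ such that $\ip{x}{Vx}\le(1-g)|x|^2$ for all $x\perp\Fix V$. Write $\bar x=N^{-1}\sum_ix_i$. The following adapts the hemisphere argument given in \cite{GLPR} for $V=I$.

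\begin{proposition}[Collapse from an invariant hemisphere]\label{prop:collapse}
Let $B$ be arbitrary and put $b=\beta\|B\|$. Suppose that $\rho_0=\min_i\ip{w}{x_i(0)}>0$ for some unit vector $w\in\Fix V$. Then $X(t)$ converges to a consensus equilibrium, and
\begin{equation}\label{eq:collapse}
\int_0^\infty\bigl(1-|P_F\bar x(t)|^2\bigr)\,dt\le\frac{2e^{4b}}{g\rho_0}.
\end{equation}
If $\dim\Fix V\ge N$, such a vector $w$ exists for almost every prompt.
\end{proposition}

\begin{proof}
Put $z_i=\ip{w}{x_i}$, $\rho=\min_iz_i$, $\bar z=\ip{w}{\bar x}$, and $D_i=\sum_j\alpha_{ij}\ip{x_i}{Vx_j}\le1$. Then
\[
\dot z_i=\sum_j\alpha_{ij}(z_j-z_i)+(1-D_i)z_i .
\]
Since $\alpha_{ij}\ge e^{-2b}/N$, we have $\dot\rho\ge e^{-2b}(\bar z-\rho)\ge0$ almost everywhere. The same bound on the weights gives
\[
\frac1N\sum_i(1-D_i)\ge e^{-2b}\bigl(1-\ip{\bar x}{V\bar x}\bigr)\ge ge^{-2b}\bigl(1-|P_F\bar x|^2\bigr).
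\]
Also $\dot{\bar z}\ge\rho-\bar z+\rho_0N^{-1}\sum_i(1-D_i)$. Consequently
\[
\frac{d}{dt}\bigl(\bar z+e^{2b}\rho\bigr)\ge\rho_0ge^{-2b}\bigl(1-|P_F\bar x|^2\bigr),
\]
which proves \eqref{eq:collapse}.

The integrand is Lipschitz in time, so it tends to zero. Hence $X(t)$ has a limit point $(w',\ldots,w')$ with $w'\in\Fix V$, and this point is an equilibrium. The quantity $\min_i\ip{w'}{x_i(t)}$ is nondecreasing once it is positive. It therefore tends to one, which proves convergence.

If $\dim\Fix V\ge N$, the vectors $P_Fx_i(0)$ are linearly independent for almost every prompt. Some $w\in\Fix V$ then has positive inner product with all of them.
\end{proof}

The matrices constructed below have $\dim\Fix V=d-n+1$, so the collapse assertions of both theorems follow. They also allow $g=n^{-2}$. Thus a prompt with $\rho_0\ge e^{-\beta}$ can stay away from consensus for a time at most $e^{O(\beta)}$, which is the order attained in Theorem~\ref{thm:main}(b).

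\section{A one particle model on the sphere}\label{sec:model}

We use two standard facts about a hyperbolic attractor $\cA$ of a flow $\phi^t$; see \cite{FH}. First, every sufficiently $C^1$-close vector field has a nearby hyperbolic attractor which is orbit equivalent to $\cA$ and has the same index. Second, the stable foliation of its basin gives constants $C,c>0$ such that
\begin{equation}\label{eq:attract}
\dist(\phi^tx,\cA)\le Ce^{-ct}\dist(x,\cA)\qquad\text{for $t\ge0$ and $x$ near $\cA$.}
\end{equation}

For odd $r$, let $E_r$ be the Euclidean space spanned by a regular simplex of unit vectors $\sigma_j$, $j\in\mathbb Z_r$. Thus $\ip{\sigma_i}{\sigma_j}=-1/(r-1)$ for $i\ne j$, and $\sum_j\sigma_j=0$ is the only linear relation. Define orthogonal maps by $V\sigma_j=\sigma_{j-1}$ and $R\sigma_j=\sigma_{-j}$.

\begin{proposition}[Realization of the attractor]\label{prop:model}
Given $\cA$ and $p$, there are an odd integer $r\ge2p+3$, a linear map $S$ of $E_r$ with $SR=RS=S$, and $\varepsilon\in(0,1/12]$ such that the following holds for every $\tau\in[0,1]$. Put $S_\tau=S+\varepsilon(I+\tau R)$. The vector field
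\[
F(x)=\Pi_x\hat m(x),\qquad
\hat m(x)=\frac{\sum_je^{\ip{x}{S_\tau\sigma_j}}\sigma_j}{\sum_je^{\ip{x}{S_\tau\sigma_j}}},
\]
on the unit sphere of $E_r$ has a hyperbolic attractor $\cA_*$ of index $\iota$ which is orbit equivalent to $\cA$. Every $x\in\cA_*$ satisfies $|x-\sigma_0|\le1/100$ and $\ip{x}{\hat m(x)}>1/2$. Moreover, for $0\le i\le p$ and $1\le j\le p+1$,
\begin{equation}\label{eq:chain}
\ip{V^ix}{S_\tau V^jx}\ge2\quad\text{if }i=j,
\qquad
\ip{V^ix}{S_\tau V^jx}\le-2\quad\text{if }i\ne j.
\end{equation}
\end{proposition}

\begin{proof}
Embed a neighborhood of $\cA$ in some $\mathbb R^q$, and extend its vector field to a tubular neighborhood by contracting the normal directions. After a translation and a cutoff, $\cA$ is a hyperbolic attractor of index $\iota$ for a field $f$ on $\mathbb R^q$ with $f(0)=0$.

Polynomials in $e^{z_1},\ldots,e^{z_q}$ are $C^1$-dense on cubes. By structural stability we may therefore replace $f$ by a field
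\begin{equation}\label{eq:exp}
f(z)=-z+\sum_j\psi_je^{\ip{l_j}{z}},\qquad\sum_j\psi_j=0,
\end{equation}
with finitely many $\psi_j,l_j\in\mathbb R^q$. We rewrite this sum without changing its value. By adding cancelling terms with $l_j=0$, we arrange that the $\psi_j$ span $\mathbb R^q$. By adding a term with $\psi_j=0$, we arrange that $\sum_jl_j=0$. Finally we split each term into two equal halves and add $2p+3$ null terms. The terms can then be indexed by $\mathbb Z_r$, with $r$ odd, so that
\[
\psi_{-j}=\psi_j,\qquad l_{-j}=l_j,\qquad\psi_j=l_j=0\quad\text{for }|j|\le p+1 .
\]

There are linear maps $\Psi,L:E_r\to\mathbb R^q$ with $\Psi\sigma_j=\psi_j$ and $L\sigma_j=l_j$. For small $\theta>0$ define
\[
S=\frac\Gamma2(I+R)+\frac1\theta\Psi^\top L,
\qquad
\Gamma=\frac{r-1}{r}\,|\log\theta| .
\]
Since $\Psi R=\Psi$ and $LR=L$, we have $SR=RS=S$.

First take $\varepsilon=0$, and use the coordinates $x=\sqrt{1-\theta^2|v|^2}\,\sigma_0+\theta v$ with $v\perp\sigma_0$. For $j\neq0$,
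\[
\ip{x}{S\sigma_j}-\ip{x}{S\sigma_0}=\log\theta+\ip{l_j}{\Psi v}+O(\theta\Gamma).
\]
Hence $\ip{x}{\hat m(x)}=1+O(\theta)$, and the equation $\dot x=F(x)$ becomes
\[
\dot v=-v+\sum_{j\ne0}e^{\ip{l_j}{\Psi v}}\,\Pi_{\sigma_0}\sigma_j+O(\theta\Gamma),
\]
with the error measured in $C^1$ on bounded sets. When the error is omitted, $z=\Psi v$ satisfies $\dot z=f(z)$. The map $\Psi$ sends $\sigma_0^\perp$ onto $\mathbb R^q$, and solutions with the same $z$ approach one another at rate one. The limiting system thus has a hyperbolic attractor of index $\iota$, which is a continuous graph over the attractor of \eqref{eq:exp}. It persists for small $\theta$, and it lies within $O(\theta)$ of $\sigma_0$.

For $i,j$ as in \eqref{eq:chain}, we have $\Psi V^i\sigma_0=LV^j\sigma_0=0$. On the attractor, the term $\theta^{-1}\Psi^\top L$ therefore contributes only $O(\theta)$ to $\ip{V^ix}{SV^jx}$. It follows that
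\[
\ip{V^ix}{SV^jx}=\frac\Gamma2\ip{\sigma_{-i}}{\sigma_{-j}+\sigma_j}+O(\theta\Gamma).
\]
Since $1\le i+j<r$, the main term is $\Gamma(r-2)/(2r-2)$ if $i=j$ and $-\Gamma/(r-1)$ otherwise. All the required inequalities therefore hold strictly for small $\theta$. Fix such a $\theta$. The attractor and the inequalities then persist for small $\varepsilon>0$, uniformly in $\tau\in[0,1]$.
\end{proof}

\section{Assembling the transformer}\label{sec:assembly}

\subsection{The weights}

Fix $r,S,\varepsilon$ as in Proposition~\ref{prop:model}. Let $n$ be a large odd multiple of $r$, and let $d\ge n$. Index the first $n$ coordinate vectors of $\mathbb R^d$ by $\mathbb Z_n$. Put $Ve_a=e_{a-1}$ and $Re_a=e_{-a}$, with both maps fixing the other coordinate vectors. Note that $RV=V^{-1}R$. We call $v$ \emph{even} if $Rv=v$ and \emph{odd} if $Rv=-v$.

The unit vectors
\[
s_a=\sqrt{\frac n{n-1}}\Bigl(e_a-\frac1n\sum_{b\in\mathbb Z_n}e_b\Bigr)
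\]
form a regular simplex spanning $E_n=(\Fix V)^\perp$. With $P_n=I-P_F$,
\begin{equation}\label{eq:tight}
\sum_as_as_a^\top=\frac n{n-1}P_n .
\end{equation}
Let $P_r$ be the orthogonal projection onto $E_n\cap\Fix V^r$. Then $P_rs_a$ is the average of the $s_b$ over $b\equiv a\pmod r$. Computing inner products gives
\[
P_rs_a=\lambda^{-1}\sigma_a,\qquad\lambda=\sqrt{\frac{n-1}{r-1}},
\]
where the $\sigma_a$ depend only on $a\bmod r$ and form a regular simplex of unit vectors. We identify their span with $E_r$, consistently with the actions of $V$ and $R$.

Write $B=\beta^{-1}TV$, so that the scores are $\ip{x_i}{TVx_j}$. We allow any $T$ satisfying
\begin{equation}\label{eq:T}
\|T-T_0\|<\varrho,\qquad
T_0=\lambda SP_r+\gamma(I+\tau R)P_n,\qquad
\gamma=\varepsilon\lambda,\qquad\varrho=\lambda^{-k}.
\end{equation}
Then $\|T\|\le C_0\lambda$, where $C_0=\|S\|+1$. Given $\beta$, we take $n$ to be the largest odd multiple of $r$ with $C_0\lambda\le\beta$. Thus $\|B\|\le1$, the numbers $\lambda$ and $\beta$ are comparable, and $B$ ranges over a ball of radius $\varrho/\beta$.

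For $e,e'\in E_r$ we have
\begin{equation}\label{eq:scores}
\begin{gathered}
\ip{s_a}{T_0s_b}=\gamma(\mathbf 1_{a=b}+\tau\mathbf 1_{a=-b})+O(\lambda^{-1}),
\qquad
\ip{e}{T_0e'}=\lambda\ip{e}{S_\tau e'},\\
\ip{e}{T_0s_b}=\ip{e}{S_\tau\sigma_b},
\qquad
\ip{s_a}{T_0e}=\ip{\sigma_a}{S_\tau e}.
\end{gathered}
\end{equation}
The slow rate in the construction is
\[
\eta=\exp\Bigl(-(1-\tau)\gamma\,\frac n{n-1}\Bigr).
\]

The constants $k$ and $\tau$ are fixed before $n$. Constants implicit in $O(\cdot)$ may depend on $\cA,p,k,\tau$, but not on $n,d,N,T$. We write $O_*(a)$ for $O(\lambda^ja)$ with an absolute exponent $j$. We take $k$ large enough that each of the finitely many terms $O_*(\varrho)$ below is smaller than the required power of $1/\lambda$.

We choose $\tau<1$ outside a finite set specified in Lemma~\ref{lem:frame}, with $4(1-\tau)k_2\le1$. Here $k_2\ge3$ depends only on $p$ and is specified in Section~\ref{sec:saddle}. We also restrict $N$, so that
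\begin{equation}\label{eq:hierarchy}
e^{-\gamma/2}\le\eta^{k_2},\qquad N\le\eta^{-1}.
\end{equation}
Throughout, $\lambda$ is sufficiently large. In particular $\eta$ is smaller than any fixed power of $1/\lambda$.

\subsection{The leader}

A particle at $y$ which attends to the simplex $(s_a)$, with $T=T_0$, moves according to
\[
F^0(y)=\Pi_ym^0(y),\qquad m^0(y)=\sum_b\pi_bs_b,\qquad\pi_b=\frac{e^{\ip{y}{T_0s_b}}}{\sum_ae^{\ip{y}{T_0s_a}}}.
\]

\begin{lemma}[The attractor of the leader]\label{lem:leader}
On the unit sphere of $E_r$ we have $F^0=\lambda^{-1}F$. Along orbits in this sphere near $\cA_*$, the variational equation preserves $E_r^\perp$ and contracts it at rate at least $1/(4\lambda)$.

If $y(t)\in\mathbb S^{d-1}$ satisfies $\dot y=F^0(y)+O_*(\varrho)$ on an interval $[0,t_1]$, and $\dist(y(0),\cA_*)=O_*(\varrho)$, then $\dist(y(t),\cA_*)=O_*(\varrho)$ on that interval, uniformly in $t_1$.
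\end{lemma}

\begin{proof}
For $y\in E_r$, the weight $\pi_b$ depends only on $b\bmod r$, by \eqref{eq:scores}. Summing over residue classes gives $m^0(y)=\lambda^{-1}\hat m(y)$. It also shows that $\pi_b\le r/n$.

A variation $w\perp E_r$ changes the $b$th score by $c_b=\gamma\ip{(I+\tau R)w}{s_b}$. These numbers sum to zero on each residue class. Hence $Dm^0(y)w=\sum_b\pi_bc_bs_b$ is orthogonal to $E_r$, and \eqref{eq:tight} gives
\[
|Dm^0(y)w|\le\frac{2\gamma r}{n-1}|w|\le\frac{3\varepsilon}\lambda|w|\le\frac{|w|}{4\lambda}.
\]
Since $DF^0(y)w=Dm^0(y)w-\ip{y}{m^0(y)}w$ and $\ip{y}{m^0(y)}\ge1/(2\lambda)$ near $\cA_*$, the contraction follows.

Within distance $1/\lambda$ of $\cA_*$ all the scores are $O(1)$, so $\pi_b=O(1/n)$. By \eqref{eq:tight}, $|m^0|=O(1/\lambda)$, and the covariance matrix of the $s_b$ under $\pi$ has norm $O(1/n)$. As $Dm^0$ is this covariance multiplied by $T_0^\top$, the field $F^0$ has Lipschitz constant $O(1/\lambda)$ there. Over times of order $\lambda$, its flow near $\cA_*$ therefore has first derivatives $O(1)$ and second derivatives $O_*(1)$.

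Expand the flow about the nearest point of the sphere of $E_r$, and use \eqref{eq:attract} and the transverse contraction. For a suitable constant $C_1$, the time-$C_1\lambda$ map at least halves the distance to $\cA_*$ whenever that distance is below $\lambda^{-j}$, with $j$ absolute. By Gronwall's inequality, the forcing adds $O_*(\varrho)$ on each time interval of length $C_1\lambda$. Summing a geometric series completes the proof.
\end{proof}

\subsection{The frame}

We next consider \eqref{eq:SA} for the $n$ frame particles alone, with $x_a$ near $s_a$. Particle $a$ attends almost entirely to particle $a+1$, whose value $Vx_{a+1}$ is near $s_a$. If this were its only interaction, every configuration $x_a=V^{-a}\xi$ would be an equilibrium. The term $\tau R$ in \eqref{eq:T} removes this degeneracy.

\begin{lemma}[A weakly unstable frame]\label{lem:frame}
Suppose that $\tau$ avoids a finite set depending only on $S$ and $\varepsilon$. Then the frame system has an equilibrium $X^*$ with $|x_a^*-s_a|=O_*(\varrho)$. Its Jacobian $J$ has an eigenvalue with positive real part, and
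\begin{equation}\label{eq:resolvent}
\|(J-\zeta)^{-1}\|=O_*(\eta^{-1})\qquad\text{if }\operatorname{Re}\zeta=0\text{ or }\operatorname{Re}\zeta\ge2\eta .
\end{equation}
\end{lemma}

\begin{proof}
Use the coordinates $V^ax_a=z_a/|z_a|$, where $z_a=s_0+u_a$ and $u_a\perp s_0$. Put $w_{ab}=\exp\ip{x_a}{T(Vx_{b+1}-Vx_{a+1})}$. The equations become
\begin{equation}\label{eq:frame}
\dot u_a=\kappa_a\bigl(u_{a+1}-u_a+\eta W_a(u)\bigr),
\qquad
\kappa_a=\frac{|z_a|}{|z_{a+1}|\sum_bw_{ab}},
\end{equation}
where
\[
W_a=\sum_{b\ne a}\frac{w_{ab}}\eta\,\frac{|z_{a+1}|}{|z_{b+1}|}
\Bigl(V^{a-b}z_{b+1}-\ip{V^{a-b}z_{b+1}}{s_0}z_a\Bigr).
\]
Suppose that $|u_a|\le1/\lambda$ for all $a$. By \eqref{eq:scores} and \eqref{eq:hierarchy}, $w_{a,-a}=O(\eta)$ for $a\ne0$, and $w_{ab}=O(e^{-\gamma})=O(\eta^2)$ for $b\ne\pm a$. Thus $\|W\|_{C^2}=O_*(1)$. Let $W^0$ be obtained from $W$ by setting $T=T_0$ and keeping only the term $b=-a$. Then $\|W-W^0\|_{C^1}=O_*(\varrho)$.

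Let $\Delta$ be the operator $(\Delta u)_a=u_{a+1}-u_a$. Let $P$ be the projection onto constant sequences given by averaging over $a$. We identify constant sequences with vectors of $s_0^\perp$.

\emph{The averaged field.} Take $u_a=u$ for all $a$, and put $z=s_0+u$. For $a\neq0$,
\[
W_a^0=\frac{w_a}\eta\bigl(V^{2a}z-\ip{V^{2a}z}{s_0}z\bigr),
\qquad
\log w_a=\frac{\ip{V^{-a}z}{T_0(V^a-V^{-a})z}}{|z|^2}.
\]
Since $SR=S$, we have $T_0(s_{-a}-s_a)=\gamma(1-\tau)(s_{-a}-s_a)$. Consequently $w_a=\eta$ at $u=0$. The vector in parentheses vanishes for $a=0$. Its average over $a\in\mathbb Z_n$ is $P_Fu$, because $n$ is odd. In particular $PW^0(0)=0$.

The derivative of $\log w_a$ at zero in the direction $u$ is
\begin{multline*}
\ip{V^{-a}u}{T_0(s_{-a}-s_a)}+\ip{s_a}{T_0(V^a-V^{-a})u}\\
=\gamma(1-2\tau)\ip{u}{s_{-2a}}+\gamma\ip{u}{s_{2a}}+\ip{\sigma_a}{S(V^a-V^{-a})P_ru}.
\end{multline*}
Multiply this by $\Pi_{s_0}s_{-2a}$, average over $a$, and use \eqref{eq:tight}. The operator $M=P\,DW^0(0)P$ on $s_0^\perp$ is then
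\begin{equation}\label{eq:M}
M=P_F+\frac1\lambda\Bigl(\frac\varepsilon{r-1}\bigl((1-2\tau)I+R\bigr)P_n+M_0\Bigr),
\end{equation}
where
\[
M_0u=\frac1r\sum_{j\in\mathbb Z_r}\ip{\sigma_j}{S(V^j-V^{-j})P_ru}\,\sigma_{-2j}.
\]
The coefficients in this sum are odd in $j$, because $RS=S$. So $M_0u$ is odd, and no projection $\Pi_{s_0}$ is needed. If $u$ is even, then $(V^j-V^{-j})P_ru$ is odd and is annihilated by $S$. Thus $M_0$ is an operator on the odd part of $E_r$, independent of $n$ and $\tau$, extended by zero on the orthogonal complement.

Put $\varepsilon'=\varepsilon/(r-1)$. The operator $M$ is the orthogonal direct sum of the following four blocks:
\[
\begin{array}{ll}
I&\text{on }\Fix V,\\
2(1-\tau)\varepsilon'\lambda^{-1}I&\text{on the even part of }E_n\cap s_0^\perp,\\
-2\tau\varepsilon'\lambda^{-1}I&\text{on the odd part of }E_n\cap E_r^\perp,\\
\lambda^{-1}(M_0-2\tau\varepsilon'I)&\text{on the odd part of }E_r.
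\end{array}
\]
Exclude the finitely many $\tau$ for which $2\tau\varepsilon'$ is the real part of an eigenvalue of $M_0$. Then $\|M\|=1$, and $\|(M-\zeta)^{-1}\|=O(\lambda)$ if $\operatorname{Re}\zeta=0$ or $\operatorname{Re}\zeta\ge2$.

\emph{The equilibrium.} The operator $\Delta$ is normal, and $P\Delta=\Delta P=0$. On the range of $I-P$ its eigenvalues have real part at most $-n^{-2}$. The equilibria of \eqref{eq:frame} are the zeros of
\[
\Phi(u)=\Delta u+\eta(I-P)W(u)+PW(u).
\]
We have $\Phi(0)=O_*(\varrho)$ and $D^2\Phi=O_*(1)$. Up to an error $O_*(\varrho)$, the derivative $D\Phi(0)$ is block triangular with diagonal blocks $\Delta$ and $M$, so its inverse is $O_*(1)$. The Newton--Kantorovich theorem gives a zero $u^*=O_*(\varrho)$.

\emph{The Jacobian.} At $u^*$ we have $\Delta u^*=-\eta W(u^*)=O_*(\eta)$, and hence $\kappa_a=1+O_*(\eta)$. Therefore
\[
J=\operatorname{diag}(\kappa_a)\bigl(\Delta+\eta\,DW(u^*)\bigr)=\Delta+\eta Y,
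\]
where $Y=O_*(1)$. Since $\Delta P=0$, we also have $PYP=M+O_*(\varrho)$.

For $\operatorname{Re}\zeta\ge0$, the diagonal block of $J-\zeta$ on the range of $I-P$ has inverse $O(n^2)$. Its Schur complement is
\[
\eta PYP-\zeta+O_*(\eta^2)=\eta\bigl(M-\zeta/\eta+O_*(\varrho)\bigr).
\]
The resolvent bound for $M$ now gives \eqref{eq:resolvent}. The same argument applies along the line segment from $Y$ to $PMP$, so no eigenvalue crosses the imaginary axis along it. At the endpoint, $\Delta+\eta PMP$ has the eigenvalue $\eta$, because $\Fix V\ne0$. Thus $J$ has an eigenvalue with positive real part.
\end{proof}

\subsection{An emergent attention mask}

We now include all $N$ particles. Denote the leader by $y_0$, and put $G_0=\{y_0\}$. In the \emph{masked system}, the frame particles and the leader attend only to the frame, and the particles of $G_i$ attend only to $G_{i-1}$ for $1\le i\le p$. Each softmax is normalized over the permitted particles. Masks are used in \cite{MJ} to build coupled systems. Here the masked system serves only as an approximation to \eqref{eq:SA}.

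Put $\delta_1=\varepsilon/(8C_0)$. Let $\cN$ be the set of prompts for which there is an $x\in\cA_*$ with
\[
|x_a-s_a|\le\lambda^{-1},\qquad|y_0-x|\le\lambda^{-1},\qquad|y-V^ix|\le\delta_1\quad(y\in G_i,\ 1\le i\le p).
\]

\begin{lemma}[Approximate masking and cluster formation]\label{lem:mask}
On $\cN$, the masked and unmasked vector fields differ by $O(\lambda N^2e^{-\gamma/2})$ in $C^1$. Let $d_i=\max_{y\in G_i}|y-V^iy_0|$. While a solution of either system remains in $\cN$,
\begin{equation}\label{eq:groups}
d_i(t)\le C\Bigl(e^{-t/2}\max_jd_j(0)+\lambda^{-1}\Bigr),
\qquad
\diam G_i(t)\le Ce^{-t/2}\max_j\diam G_j(0).
\end{equation}
\end{lemma}

\begin{proof}
The values of the particles in $G_j$ lie within $\delta_1$ of $V^{j+1}x$. Moving one argument of a score by $\delta_1$ changes that score by at most $\gamma/8$. Equations \eqref{eq:chain} and \eqref{eq:scores} therefore give the following bounds, up to errors $O(1)$.
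\begin{itemize}
\item Frame particle $a$ gives a score of at least $\gamma$ to particle $a+1$, and at most $\gamma/8$ to each particle outside the frame.
\item The leader gives score $0$ to the frame particles, and at most $-2\lambda+\gamma/8$ to every other particle, including itself.
\item A particle of $G_i$, $i\ge1$, gives at least $2\lambda-\gamma/4$ to the particles of $G_{i-1}$, and at most $\gamma/8$ to all others.
\end{itemize}
Each forbidden attention weight is thus at most $e^{-\gamma/2}$. Differentiating a weight costs a factor $O(\lambda)$, which proves the first assertion.

For unit vectors $y,y'$ and any vector $v$,
\begin{equation}\label{eq:contract}
\ip{y-y'}{\Pi_yv-\Pi_{y'}v}=-\tfrac12\ip{y+y'}{v}\,|y-y'|^2 .
\end{equation}
The averaged value seen by $y\in G_i$ lies within $d_{i-1}+O(\eta)$ of $V^iy_0$. The leader has speed $O(1/\lambda)$, since its weights on the frame are $O(1/n)$. Taking $v=y'=V^iy_0$ in \eqref{eq:contract} gives, almost everywhere,
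\[
\dot d_i\le-\tfrac34d_i+d_{i-1}+O(\lambda^{-1}).
\]
For $y,y'\in G_i$, the two averaged values differ by at most
\[
\diam G_{i-1}+O(\lambda Ne^{-\gamma/2})\,|y-y'|.
\]
So \eqref{eq:contract} also gives $\frac d{dt}\diam G_i\le-\frac34\diam G_i+\diam G_{i-1}$. Since $d_0=\diam G_0=0$, induction on $i$ proves \eqref{eq:groups}.
\end{proof}

\section{Persistence and metastability}\label{sec:persistence}

\subsection{Persistence of weakly hyperbolic sets}

The frame is hyperbolic only at an exponentially small rate. We therefore need to know that the perturbations allowed by structural stability can be polynomially small in the hyperbolicity constants. This follows by tracking the constants in the usual contraction argument.

Let $\mathcal F$ be a vector field on an open subset of a Euclidean space, and let $\Lambda$ be a compact invariant set. For $H\ge10$ and $\mu\in[0,1]$, we call $\Lambda$ \emph{$(H,\mu)$-hyperbolic} if the following two conditions hold.
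\begin{itemize}
\item We have $\|\mathcal F\|_{C^2}\le H$ on the $1/H$-neighborhood of $\Lambda$, and $|\mathcal F|\ge1/H$ on $\Lambda$.
\item Along every orbit $x(t)$ in $\Lambda$, and for every bounded continuous $f$ on $\mathbb R$, the problem
\begin{equation}\label{eq:green}
\dot v=(D\mathcal F(x)-\mu)v+s\mathcal F(x)+f,\qquad v\perp\mathcal F(x),
\end{equation}
has exactly one bounded solution $(v,s)$ with $s$ scalar, and $\|v\|_\infty+\|s\|_\infty\le H\|f\|_\infty$.
\end{itemize}

Equation \eqref{eq:green} is the variational equation modulo the flow direction, shifted by $\mu$. For linear equations on $\mathbb R$ with bounded coefficients, unique bounded solvability is equivalent to an exponential dichotomy \cite{Coppel}. We call the dimension of its unstable subspace the \emph{$\mu$-index}. In our applications it is the same for all orbits. It equals the number of Lyapunov exponents greater than $\mu$, and it is constant along continuous families of equations with a dichotomy. For $\mu=0$, a uniform dichotomy modulo the flow direction is equivalent to uniform hyperbolicity of $\Lambda$ \cite{Doering}.

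\begin{lemma}[Quantitative structural stability]\label{lem:stability}
There is an absolute constant $k_0\ge3$ with the following property. Let $\Lambda$ be $(H,0)$-hyperbolic for $\mathcal F$. Suppose that $\|\mathcal G\|_{C^2}\le H$ and $\|\mathcal G-\mathcal F\|_{C^1}\le\omega\le H^{-k_0}$ on the $1/H$-neighborhood of $\Lambda$.

Then there is an orbit equivalence $h$ from $\Lambda$ onto an invariant set of $\mathcal G$. It moves points by at most $2H\omega$ and changes the time parametrization by a factor within $2H\omega$ of one. Whenever $\Lambda$ is $(H,\mu)$-hyperbolic, $h(\Lambda)$ is $(2H,\mu)$-hyperbolic with the same $\mu$-index.
\end{lemma}

\begin{proof}
Fix an orbit $x(t)$ in $\Lambda$. The equation $\frac d{dt}(x+v)=(1+s)\mathcal G(x+v)$, with $v\perp\mathcal F(x)$, is \eqref{eq:green} with $\mu=0$ and
\[
f=(1+s)\bigl(\mathcal G(x+v)-\mathcal F(x)\bigr)-D\mathcal F(x)v .
\]
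This expression has norm at most $\omega$ at $(v,s)=0$. On the ball $\|v\|_\infty+\|s\|_\infty\le H^{-10}$, its Lipschitz constant is at most $10(H^{-9}+\omega)$. The contraction principle gives a unique solution in that ball, and its norm is at most $2H\omega$.

Define $h(x(0))=x(0)+v(0)$. Uniqueness gives $h(x(t))=x(t)+v(t)$ for all $t$. Locally uniform limits of solutions are solutions, so uniqueness also shows that $h$ is continuous.

Suppose that $h(x)=h(x')$. The orbits of $x$ and $x'$ then stay within $4H\omega$ of one another after a change of time. Intersect the second orbit with the normal discs along the first. This writes it as $x(t)+v(t)$, where $(v,s)$ has size $H^{O(1)}\omega$ and solves the preceding problem with $\mathcal G=\mathcal F$. By uniqueness $v=0$, so $x'=x(t')$ for some $|t'|\le H^{O(1)}\omega$. For such times, $\frac d{dt}h(x(t))$ lies within $1/(2H)$ of $\mathcal F(x(0))$. This forces $t'=0$, so $h$ is injective.

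Finally, identify $\mathcal G(h(x))^\perp$ with $\mathcal F(x)^\perp$ by orthogonal projection. The two normal projections, and their derivatives along the orbit, differ by $H^{O(1)}\omega$. After the change of time, equation \eqref{eq:green} for $\mathcal G$ is therefore a perturbation of size $H^{O(1)}\omega$ of the equation for $\mathcal F$. For large $k_0$, a Neumann series gives the bound $2H$. Scaling the perturbation to zero shows that the index is unchanged.
\end{proof}

\subsection{Construction of the saddle}\label{sec:saddle}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
On $\cN$, every particle lies within $1/10$ of a fixed base point $s_a$ or $\sigma_{-i}$. We use central projection onto the tangent spaces at these points as coordinates. These charts have uniformly bounded distortion, and for the frame they are isometric to the coordinates of Lemma~\ref{lem:frame}.

We first build an invariant set of the masked system. By Proposition~\ref{prop:model} and Lemma~\ref{lem:leader}, there is a $c_1>0$ such that $\cA_*$ is $(O_*(1),\mu)$-hyperbolic for $F^0$, with $\mu$-index $\iota$, for all $0\le\mu\le c_1/\lambda$. With the frame at $X^*$, the field acting on the leader differs from $F^0$ by $O_*(\varrho)$ in $C^1$. Lemma~\ref{lem:stability} gives an invariant set $\cA_{**}$ for the leader with the same properties. It is orbit equivalent to $\cA_*$ by a map which moves points by $O_*(\varrho)$.

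Take an orbit $y_0(t)$ in $\cA_{**}$, and let the particles of each group $G_i$ coincide at a point $y_i$. The masked equations are then $\dot y_i=\Pi_{y_i}Vy_{i-1}$. A solution which starts from $y_i=V^iy_0$ keeps $|y_i-V^iy_0|=O(1/\lambda)$, by \eqref{eq:groups}. By \eqref{eq:contract}, two such solutions approach one another exponentially. Sending the initial time to $-\infty$ gives a unique solution of this kind on $\mathbb R$, depending continuously on $y_0(0)$. We obtain a compact invariant set $\Lambda_0$ of the masked system, which is a graph over $\cA_{**}$.

Let $\mu\in\{0,\,2\eta,\,c_1/\lambda\}$. Along $\Lambda_0$, equation \eqref{eq:green} is block triangular in the order frame, leader, $G_1,\ldots,G_p$. We solve the blocks in this order.
\begin{itemize}
\item The frame block is $\dot v=(J-\mu)v+f$, since the frame is at rest. The bound \eqref{eq:resolvent} extends to a strip about $\operatorname{Re}\zeta=\mu$ whose width is at least $\eta\lambda^{-j}$, with $j$ absolute. Integrating $e^{t\zeta}(\zeta-J)^{-1}$ around the spectrum on either side of this strip shows that the bounded solution has norm $O_*(\eta^{-2})\|f\|_\infty$.
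\item The leader block is equation \eqref{eq:green} for $\cA_{**}$. It determines $s$.
\item Each group block contracts at rate at least $1/2$, by \eqref{eq:contract}.
\end{itemize}
Finally we subtract a multiple of the full vector field to make $v$ orthogonal to it, and adjust $s$ accordingly. The same order of substitution proves uniqueness.

The off-diagonal blocks, the $C^2$ norms of the masked and unmasked fields, and the reciprocal of the speed of the leader are bounded by absolute powers of $\lambda$ and $N$. Since $N\le\eta^{-1}$, the set $\Lambda_0$ is $(H,\mu)$-hyperbolic with $H=\eta^{-k_1}$, where the exponent $k_1\ge1$ depends only on $p$. Its $1/H$-neighborhood lies in $\cN$. The indices of the diagonal blocks add. By Lemma~\ref{lem:frame}, the $\mu$-index exceeds $\iota$ for $\mu=0$, and equals $\iota$ for $\mu=2\eta$ and for $\mu=c_1/\lambda$.

We now remove the mask. Set $k_2=k_0k_1+3$, which does not depend on $\tau$. By Lemma~\ref{lem:mask} and \eqref{eq:hierarchy}, the $C^1$ distance between the two fields on $\cN$ is at most $\eta^{k_2-3}=H^{-k_0}$. Lemma~\ref{lem:stability} gives a hyperbolic set $\Lambda$ for \eqref{eq:SA}. It lies within $\eta$ of $\Lambda_0$, is orbit equivalent to $\cA$, and has the same three indices. For small $c$ we have $2\eta\le e^{-c\beta}$ and $c/\beta\le c_1/\lambda$, which proves the assertions about Lyapunov exponents. For such $c$, the hypothesis $N\le e^{c\beta}$ also implies $N\le\eta^{-1}$.

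Orbits in $\Lambda$ remain in $\cN$ for all negative time, so \eqref{eq:groups} shows that each group has diameter zero. Group $i$ lies within $O(1/\lambda)$ of $V^ix$, where $x$ is the corresponding point of $\cA_*$. As $|\sigma_i-\sigma_j|>\sqrt2$ for $i\ne j$, different groups are at distance at least one. The point $x$ follows $F$, slowed down by the factor $(1+o(1))\lambda$. Since $F$ has no zeros on $\cA_*$ and $\lambda\le\beta$, each group traces a set of diameter at least $c$ within time $\beta$.
\end{proof}

\subsection{The metastable transient}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Choose $C$ so that $\beta^{-C}\le\varrho/\beta$. Initially the frame is within $O_*(\varrho)$ of $(s_a)$, the leader is within $O_*(\varrho)$ of $\cA_*$, and $d_i\le\delta+O(1/\lambda)$. Consider times $t\le\eta^{-1/2}$ before the first exit from $\cN$.

Put $\xi_a=V^ax_a$. Frame particle $a$ gives total weight $O(\eta)$ to particles other than $a+1$, so
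\[
\dot\xi_a=\Pi_{\xi_a}\xi_{a+1}+O(\eta).
\]
We now argue with spherical caps, as in \cite{GKPR}. If $\xi_a$ is farthest from $s_0$, then
\[
\ip{s_0}{\Pi_{\xi_a}\xi_{a+1}}=\ip{s_0}{\xi_{a+1}}-\ip{\xi_a}{\xi_{a+1}}\ip{s_0}{\xi_a}\ge0 .
\]
Hence $\max_a|\xi_a-s_0|$ grows at rate at most $O(\eta)$. For $t\le\eta^{-1/2}$ it remains $O_*(\varrho)$.

It follows that the leader satisfies $\dot y_0=F^0(y_0)+O_*(\varrho)$. By Lemma~\ref{lem:leader}, it stays within $O_*(\varrho)$ of $\cA_*$. If $\delta$ is small, \eqref{eq:groups} gives $d_i\le\delta_1/2$. All the inequalities defining $\cN$ are therefore strict, and no exit occurs before time $\eta^{-1/2}$. This time is at least $e^{c\beta}$ for small $c$.

For each $x\in\cA_*$, the set $\Lambda$ contains a prompt whose frame, leader, and groups are within $O(1/\lambda)$ of $(s_a)$, $x$, and $V^ix$, respectively. The estimates in (b) now follow from \eqref{eq:groups}. Part (c) follows from Proposition~\ref{prop:collapse}.
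\end{proof}

\subsection{Invariant tori}

As in \cite[Section~4.4]{MJ}, we obtain a torus from a product of periodic orbits. We use the theorem that a compact normally hyperbolic invariant manifold persists, as a nearby normally hyperbolic $C^1$ manifold, under $C^1$-small perturbations of the vector field \cite{Fenichel,HPS}.

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
Let $\cA$ be a union of $\ell$ attracting hyperbolic periodic orbits, and construct the weights as above with $T=T_0$. Then $\cA_{**}$ consists of $\ell$ attracting periodic orbits $\mathcal O_1,\ldots,\mathcal O_\ell$. We use $m$ copies of each frame particle, $\ell$ leaders, and no groups. The unit sphere of $E_n$ is invariant. The contraction arguments above preserve it, so $X^*$ and the $\mathcal O_j$ lie in it.

Restrict first to prompts in this sphere for which the copies of each frame particle coincide. With $\beta$ fixed and $m\to\infty$, the weights given to the leaders tend to zero in $C^1$. In the limiting system, the frame is autonomous and each leader attends only to the frame. This system has the invariant torus
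\[
\{X^*\}\times\mathcal O_1\times\cdots\times\mathcal O_\ell .
\]
Its tangential growth rates are zero. Its normal variational equation is block triangular, with diagonal blocks given by $J$ and by the contracting normal equations of the $\mathcal O_j$. So the torus is normally hyperbolic. For large $m$ it persists as a torus $\mathcal T$, arbitrarily close to it and without equilibria.

Two kinds of normal directions remain. Each direction in $\Fix V$ contributes a copy of one and the same linear system, with one variable for each cluster and each leader. As $m\to\infty$, this system approaches the corresponding block of the limiting system, which has a dichotomy. Since the copies are identical, $m_0$ does not depend on $d$.

The other directions are the variations with sum zero within a cluster. They decouple by permutation symmetry. Near $s_a$, the averaged value seen by a frame particle has Lipschitz constant at most $\|T\|$ times the norm of the covariance of the values. When the frame particles are within $1/\lambda$ of their sites and $m$ is large, this is $O(\lambda)\,O(\lambda^{-2}+\eta)=O(1/\lambda)$. By \eqref{eq:contract}, these variations contract at rate at least $1/2$, and so do the cluster diameters.

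The normal dichotomies of the limiting system for the shifts $0$ and $2\eta$ persist for large $m$. By Lemma~\ref{lem:frame}, the unstable bundle of $\mathcal T$ is therefore nonzero, with growth rates at most $2\eta$.

The cap estimate in the proof of Theorem~\ref{thm:main}(b) applies with the maximum taken over all copies of the frame particles. Lemma~\ref{lem:leader} applies to each leader separately. Together they keep the prompt within $C/\beta$ of $\mathcal T$ until time $\eta^{-1/2}$. The collapse assertion is again Proposition~\ref{prop:collapse}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Almost sure convergence to consensus places no restriction on which hyperbolic attractor a self-attention system can imitate for an exponentially long time, provided that the weights and the dimension may be chosen. In the systems constructed here, the limit of almost every trajectory is an equilibrium, while an open set of prompts spends that time near a periodic or chaotic saddle, or near an invariant torus. Thus the saddles proposed in \cite{MJ} are needed in any account of metastable clustering that covers general weights.

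The construction also shows that a single unmasked head can separate its particles into subsystems, with the softmax supplying the mask. The reflection term in \eqref{eq:T} keeps the hyperbolicity of the frame much stronger than the interactions which this mask neglects. This is what produces an exact invariant set in addition to a long transient.

Several questions remain. Our dimension grows like $\beta^2$, and we do not know whether chaotic metastability occurs for fixed weights and a fixed number of particles as $\beta\to\infty$. The proof uses the cyclic value matrix in an essential way, so it leaves the case $V=I$ open. It would also be valuable to know whether saddles of this kind can govern the transients of a large fraction of prompts, and whether they can be detected in trained models.

\end{document}
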